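# Vector Field Guided Path Following Among Obstacles: Asphericity and the Number of Virtual Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A virtual coordinate removes the singular points of a guiding vector field in Euclidean space, and it has been proposed that the same device could give global navigation among obstacles. We determine exactly when it can. We consider a velocity-controlled robot on a known manifold, a path with positive clearance, and locally Lipschitz controllers whose virtual coordinates are initialized once. The path-following error must converge locally uniformly, and must do so again after the robot is pushed along any collision-free curve. Such a controller exists if and only if the configuration space is aspherical. In that case two virtual coordinates give a smooth, singularity-free solution, and one is enough if and only if the fundamental group is left-orderable. Thus one coordinate serves any number of point robots in any connected planar domain, while no finite number suffices around a single ball in $\mathbb R^3$ or on $SO(3)$. For returning to a goal on a closed manifold with finite fundamental group, surviving all pushes of length $L$ takes $\Theta(L)$ coordinates.

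## I. Introduction

In path following, a robot has to approach a given curve and then move along it. A guiding vector field achieves this by assigning a desired velocity to every configuration [3], [4]. Its guarantees are limited by topology: for a closed path in Euclidean space, some initial conditions must fail [5].

Yao, de Marina and Cao [1] overcame this limitation by stretching the path along a virtual coordinate; see also [2]. Their field has no singular points and converges globally. They suggested that the idea could also remove the unwanted equilibria of navigation functions [6], and so give global navigation among obstacles. There the obstruction comes from the free space itself, and stretching the path does not affect it.

The known results for such spaces are mostly negative. Continuous static feedback cannot globally stabilize a point on a closed manifold [7], or a collision-free formation [9]. Belabbas and Ko [8] proved that dynamic feedback on a fibre bundle with connected finite-dimensional fibres globally stabilizes a point only if the base is contractible. One therefore usually accepts almost global convergence [6], or uses hybrid logic, as in the path-lifting mechanism of [10].

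**Our contributions:** We stretch the whole configuration space. We ask that convergence, uniform on compact sets, resume after every collision-free displacement of the robot, with no reset of the controller. For locally Lipschitz controllers and any path with positive clearance, the least number $k\ge1$ of virtual coordinates is as follows.

| Configuration space $M$ | Least $k$ |
|---|---|
| aspherical, $\pi_1(M)$ left-orderable | $1$ |
| aspherical, $\pi_1(M)$ not left-orderable | $2$ |
| not aspherical | no finite $k$ |

The bound of two is independent of the dimension of $M$ and of the number of obstacles. It rests on an embedding theorem that is, to our knowledge, new: if $\pi_1(M)$ is torsion-free, the universal cover embeds fibrewise in $M\times\mathbb R^2$. For goal points, we also treat driftless nonholonomic robots, and we find the order of growth of the required memory on closed manifolds with finite fundamental group.

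Two earlier ideas are essential. Farrell [11] related orderability of the deck group to embeddings of a regular cover in $M\times\mathbb R$. The use of Serre's theorem on loop spaces against finite-dimensional controllers is due to [8]; we apply it with no bundle structure and no connectedness assumption.

Section II explains why the virtual coordinates must be initialized, and Section III states the problem. Section IV solves it, and Section V gives examples. Section VI treats pushes of bounded length, and Section VII concludes. The Appendix gives a version that tolerates disturbances of the virtual coordinates.

## II. Motivation

Let $M$ be the free configuration space. It is a connected Riemannian manifold of dimension $n\ge1$, without boundary and not necessarily complete. The desired path is a smooth map $f:\mathbb R\to M$. It may be closed or self-intersected, and a constant $f$ describes a goal point.

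**Assumption 1 (Clearance).** There is $\iota>0$ such that, for every $s$, the map $\exp_{f(s)}$ is defined on the open ball of radius $\iota$ and is a diffeomorphism onto its image.

This holds whenever $f(\mathbb R)$ lies in a compact subset of $M$. It is in force throughout.

Consider an open set $E\subseteq M\times\mathbb R^k$, with projection $\mathrm{pr}:E\to M$, and a locally Lipschitz vector field $\chi$ on $E$ with flow $\Phi_t$. A *phase* is a continuous map $\theta:E\to\mathbb R$. If $f$ has period $T_0$, we also allow $\theta:E\to\mathbb R/T_0\mathbb Z$. The *path-following error* is
$$e(x,w)=\operatorname{dist}\big(x,f(\theta(x,w))\big).$$
We call $(E,\chi,\theta)$ *convergent* if $\chi$ is forward complete on $E$ and $e\circ\Phi_t\to0$ uniformly on compact subsets of $E$.

In [1], $E=\mathbb R^2\times\mathbb R$ and $\theta=w$. Uniformity on compact sets is the usual consequence of asymptotic stability. For a controller defined on a larger set, $E$ plays the role of its basin of attraction.

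For a circle-valued phase, let $\hat E=\{(p,s)\in E\times\mathbb R:\ s\bmod T_0=\theta(p)\}$. This is a covering space of $E$. The flow lifts to it, and the phase lifts to a real function. For a real phase, put $\hat E=E$. We use the same symbols for the lifted objects.

**Lemma 1 (Tethers).** *Let $(E,\chi,\theta)$ be convergent. For every compact $K\subseteq\hat E$ there are paths $\gamma_p$ in $M$ from $f(0)$ to $\mathrm{pr}(p)$, depending continuously on $p\in K$. Moreover, the image of $\pi_1(E,p)\to\pi_1(M)$ is cyclic for every $p\in E$.*

*Proof.* Choose $t$ with $e<\iota$ on $\Phi_t(K)$. The path $\gamma_p$ follows $f$ from parameter $0$ to parameter $\theta(\Phi_tp)$. It then takes the short geodesic to $\mathrm{pr}(\Phi_tp)$, and finally runs backwards along the projected trajectory of $p$. Each piece depends continuously on $p$.

It follows that every loop in $\hat E$ projects to a null-homotopic loop in $M$. For a circle-valued phase, the loops in the kernel of $\theta_*:\pi_1(E,p)\to\mathbb Z$ lift to loops in $\hat E$. So the image in $\pi_1(M)$ is a quotient of a subgroup of $\mathbb Z$. For a real phase it is trivial. ∎

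If $E$ contains the graph of a continuous map $M\to\mathbb R^k$, Lemma 1 forces $\pi_1(M)$ to be cyclic. Hence, with two disc obstacles in the plane, no field is convergent on all of $M\times\mathbb R^k$, whatever $k$ is. The initial value of $w$ has to depend on the initial position, and it cannot do so continuously.

The question is whether one such initialization can be enough for all time. In the experiment of [1], the robot is moved away by hand and returns without a reset. We take that behaviour as our requirement.

## III. Problem Formulation

A *guidance law with $k$ virtual coordinates* consists of a nonempty open set $E\subseteq M\times\mathbb R^k$, a phase $\theta$, and equations
$$\dot x=X(x,w),\qquad \dot w=Y(x,w,\dot x).\tag{1}$$
Here $X(x,w)\in T_xM$ and $Y(x,w,v)\in\mathbb R^k$ are locally Lipschitz, and are defined for $(x,w)\in E$ and $v\in T_xM$. The *guiding vector field* is $\chi=(X,Y(x,w,X))$. The law is convergent if $(E,\chi,\theta)$ is.

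A *push* from a state $(x_0,w_0)\in E$ is a smooth curve $\alpha:[0,T]\to M$ with $\alpha(0)=x_0$. During the push the robot moves along $\alpha$ while the controller keeps running:
$$\dot w=Y(\alpha(t),w,\dot\alpha(t)),\qquad w(0)=w_0.\tag{2}$$
The curve $(\alpha(t),w(t))$ is the *response*. The law *survives* the push if the response exists in $E$ on all of $[0,T]$. A convergent law then brings the robot back to the path.

**Problem 1.** Given $M$ and $f$, find a guidance law with $k\ge1$ virtual coordinates such that:

1) $\chi$ has no zeros, and it has an integral curve $\sigma:\mathbb R\to E$ with $\mathrm{pr}\circ\sigma=f$;

2) the law is convergent;

3) the law survives every push from every state in $E$.

The third condition implies $\mathrm{pr}(E)=M$, so every initial position is allowed.

Let $q:\tilde M\to M$ be the universal cover. The countable group $G=\pi_1(M)$ acts on it by deck transformations. The manifold $M$ is *aspherical* if $\tilde M$ is contractible, or equivalently if $\pi_j(M)=0$ for all $j\ge2$. In that case $G$ is torsion-free [12, Prop. 2.45].

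The group $G$ is *left-orderable* if it has a total order invariant under left multiplication. Equivalently, it has a *positive cone*: a subset $P$ with $PP\subseteq P$ and $G=P\sqcup\{1\}\sqcup P^{-1}$. Free groups are left-orderable, and so are extensions of left-orderable groups by left-orderable groups [24].

## IV. Path Following Among Obstacles

The following theorem solves Problem 1.

**Theorem 1 (Number of Virtual Dimensions).** *Let $f$ satisfy Assumption 1.*

*(a) If $M$ is aspherical, Problem 1 has a smooth solution with $k=2$.*

*(b) If $M$ is aspherical and $G$ is left-orderable, it has a smooth solution with $k=1$. In this solution, for every $x\in M$, almost every $w\in\mathbb R$ satisfies $(x,w)\in E$.*

*(c) Suppose that a convergent guidance law survives all pushes from one state. Then $M$ is aspherical. If $k=1$, then $G$ is also left-orderable.*

*In (a) and (b), every trajectory enters a tube of fixed radius around $\sigma$ in which $\dot e=-e$.*

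The proof occupies three subsections. We first place the universal cover inside $M\times\mathbb R^k$, then construct the field on it, and then prove the converse. A fourth subsection treats nonholonomic robots.

### A. Stretching the Configuration Space

A *stretching* is a smooth open embedding $J:\tilde M\times\mathbb R^k\to M\times\mathbb R^k$ whose first component is $q$. For the punctured plane, a thickened helicoid is an example.

Suppose $c:\tilde M\to\mathbb R^k$ and $r:\tilde M\to(0,\infty)$ are smooth. Suppose also that, for each $\tilde x$, the open balls with centres $c(g\tilde x)$ and radii $r(g\tilde x)$, $g\in G$, are pairwise disjoint. Then
$$J(\tilde x,z)=\Big(q(\tilde x),\ c(\tilde x)+r(\tilde x)\frac{z}{\sqrt{1+|z|^2}}\Big)\tag{3}$$
is an injective local diffeomorphism, and hence a stretching. The next lemma is a smooth, thickened form of Farrell's embedding [11].

**Lemma 2 (One Dimension).** *If $G$ is left-orderable, there is a stretching with $k=1$ whose image has full measure in every line $\{x\}\times\mathbb R$.*

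*Proof.* Take compactly supported smooth functions $\beta_j\ge0$ whose positivity sets cover $\tilde M$, and a compact exhaustion $K_j$ of $\tilde M$. The deck action is proper, so $m_j=\sum_g\|\beta_j\circ g\|_{C^j(K_j)}$ is a finite sum. Put
$$\mu=\sum_j\frac{2^{-j}\beta_j}{1+m_j}>0.$$
Then $\sum_g\|\mu\circ g\|_{C^i(K_i)}<\infty$ for every $i$. So every subseries of $\sum_g\mu\circ g$ is smooth. After dividing $\mu$ by the full sum, which is $G$-invariant, we may assume that this sum is $1$.

For a positive cone $P$, define
$$a(\tilde x)=\sum_{g\in P}\mu(g\tilde x).$$
Any two distinct points of a fibre can be written as $\tilde x$ and $h\tilde x$ with $h\in P$. The set $\{h\}\sqcup Ph$ is contained in $P$, so
$$a(h\tilde x)+\mu(h\tilde x)\le a(\tilde x).$$
Thus the intervals $(a,a+\mu)$ attached to one fibre are disjoint. They lie in $(0,1)$ and have total length $1$. Apply (3) with $c=a+\mu/2$ and $r=\mu/2$, and compose with a diffeomorphism $(0,1)\to\mathbb R$. ∎

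In two virtual dimensions the sheets can pass around each other, and braids take the place of the order. For a finite set $S$, let $\mathrm{Conf}_S$ be the space of injective maps $S\to\mathbb R^2$. Forgetting one point is a fibre bundle whose fibre is a plane with finitely many punctures [13]. Consequently all these spaces are connected and aspherical, and the fundamental group of the fibre injects into that of the total space.

A *path class* means a homotopy class of paths with fixed endpoints. The next argument adapts the standard filling argument for simplicial groups; see [14] for such structures on braids.

**Lemma 3 (Compatible Braids).** *Let $S=\{1,\dots,m\}$ and $u,v\in\mathrm{Conf}_S$. For each $i$, let $b_i$ be a path class in $\mathrm{Conf}_{S\setminus\{i\}}$ from the restriction of $u$ to that of $v$. Suppose $b_i$ and $b_j$ agree on $S\setminus\{i,j\}$ for all $i\ne j$. Then some path class $b$ from $u$ to $v$ restricts to every $b_i$.*

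*Proof.* Start with any $b$, and suppose it already restricts to $b_j$ for $j<i$. The loop
$$\beta=(b|_{S\setminus\{i\}})^{-1}b_i$$
becomes trivial when any point $j<i$ is forgotten. Choose a representative of $\beta$ and these finitely many null-homotopies. All points occurring in them lie in one bounded disc.

Let $\eta$ be a path from $v$ that moves only the point $i$, and takes it outside this disc. Let $\hat\beta$ consist of $\eta$, then $\beta$ with the point $i$ at rest, and then $\eta^{-1}$. Forgetting $i$ turns $\hat\beta$ into $\beta$, and forgetting any $j<i$ makes it trivial. So $b\hat\beta$ restricts to $b_j$ for all $j\le i$. Induction on $i$ completes the proof. ∎

**Theorem 2 (Two Dimensions).** *If $G$ is torsion-free, there is a stretching with $k=2$.*

*Proof.* Let $\mathcal D$ be the space of families $(D_a)_{a\in G}$ of pairwise disjoint closed round discs in $\mathbb R^2$. Give it the product topology on centres and radii, and let $G$ act by $(gD)_a=D_{g^{-1}a}$.

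It suffices to construct a continuous equivariant map $\Lambda:\tilde M\to\mathcal D$. Indeed, put $D(\tilde x)=\Lambda(\tilde x)_1$. The discs $D(g\tilde x)=\Lambda(\tilde x)_{g^{-1}}$ are then pairwise disjoint. Smooth approximation gives a smoothly varying disc inside $D(\tilde x)$, and (3) applies.

Triangulate $M$ and lift the triangulation. The group $G$ acts freely on the simplices of $\tilde M$. Define $\Lambda$ arbitrarily on one vertex in each orbit, and extend it equivariantly to all vertices. For finite $S\subseteq G$, write $\Lambda_S\in\mathrm{Conf}_S$ for the centres of the discs indexed by $S$. Each $g\in G$ gives a relabelling map $\mathrm{Conf}_S\to\mathrm{Conf}_{gS}$, and $g\Lambda_S(v)=\Lambda_{gS}(gv)$.

*Step 1: Choosing the braids.* For all vertices $u,v$ and all nonempty finite $S$, we construct path classes $b_S(u,v)$ from $\Lambda_S(u)$ to $\Lambda_S(v)$ such that:

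- (i) $b_S(u,v)\,b_S(v,v')=b_S(u,v')$;
- (ii) $b_S(u,v)$ restricts to $b_{S'}(u,v)$ for nonempty $S'\subseteq S$;
- (iii) $g\,b_S(u,v)=b_{gS}(gu,gv)$.

We use induction on $|S|$. For $|S|=1$ the classes are unique, since the plane is simply connected.

For the inductive step, observe that **$G$ acts freely on its nonempty finite subsets**. If $gS=S$ and $a\in S$, then all $g^ja$ lie in $S$. So $g$ has finite order, and $g=1$.

Choose one set $S$ in each orbit of the current size, and fix a vertex $o$. For each vertex $v$, the classes $b_{S\setminus\{i\}}(o,v)$ are compatible by (ii). Lemma 3 gives a class $a_v$ in $\mathrm{Conf}_S$ that restricts to all of them. Put
$$b_S(u,v)=a_u^{-1}a_v.$$
This satisfies (i) and (ii). Define the classes for the translates $gS$ by (iii), which is unambiguous because the action is free. They satisfy (i), and they satisfy (ii) because (iii) holds for smaller sets.

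*Step 2: Extending over simplices.* We proceed by dimension. We treat one simplex $\Delta$ in each orbit and then extend equivariantly. On each edge $[u,v]$ we require that $\Lambda_S$ represent $b_S(u,v)$ for every $S$. By (iii), this requirement passes to translated edges.

Enumerate $G$, and let $S_j$ consist of its first $j$ elements. By (ii), it suffices to meet the requirement for the sets $S_j$. The map $\Lambda$ is given on $\partial\Delta$, and we extend its discs one at a time.

Suppose the first $j$ discs have been extended. We first lift their centres through $\mathrm{Conf}_{S_{j+1}}\to\mathrm{Conf}_{S_j}$, keeping the given values on $\partial\Delta$.

- Let $\Delta=[u,v]$. The existing centres represent $b_{S_j}(u,v)$. By (ii) and homotopy lifting, they have a lift representing $b_{S_{j+1}}(u,v)$.
- Let $\dim\Delta\ge2$. Trivialize the pulled-back bundle over $\Delta$. The boundary values become a map from $\partial\Delta$ to the fibre, and we need this map to be null-homotopic. For $\dim\Delta\ge3$ this holds because the fibre is aspherical. For $\dim\Delta=2$, its image in $\mathrm{Conf}_{S_{j+1}}$ is freely homotopic to $\Lambda_{S_{j+1}}|_{\partial\Delta}$, which is trivial by (i). The fundamental group of the fibre injects, so the loop is trivial in the fibre.

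The new centre now avoids the old centres. By compactness, we can enlarge the old discs slightly so that they remain disjoint over $\Delta$ and still miss the new centre over $\partial\Delta$. Whenever the new centre lies in an enlarged disc, move it radially to the boundary of that disc. This is a homotopy of lifts relative to $\partial\Delta$, so it preserves the path class on an edge.

Finally, extend the new radius from $\partial\Delta$ to a positive continuous function smaller than the distance from the new centre to the old discs.

Each disc is chosen once and never changed. All coordinates of $\Lambda$ are therefore continuous, and any two discs are disjoint. ∎

**Remark 1.** The hypothesis cannot simply be dropped. By the Borsuk–Ulam theorem, the cover $S^2\to\mathbb{RP}^2$ has no stretching with $k=2$.

### B. Construction of the Guiding Vector Field

Let $M$ be aspherical, let $k\ge1$, and put $m=n+k-1$. We use the following theorem of McMillan and Stallings, which in dimension three also relies on Perelman's work [15, Prop. 2.1]: *if $Q$ is a contractible smooth $n$-manifold without boundary, then $Q\times\mathbb R$ is diffeomorphic to $\mathbb R^{n+1}$.*

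Lift $f$ to $\tilde f$, and choose a smooth orthonormal frame $U_s:\mathbb R^n\to T_{\tilde f(s)}\tilde M$. For $y=(y',y'')\in\mathbb R^n\times\mathbb R^{k-1}$ with $|y|<\iota$, define
$$\Gamma(s,y)=\big(\exp_{\tilde f(s)}(U_sy'),\ s,\ y''\big)\in\tilde M\times\mathbb R^k.$$
This is an open embedding. Put $\delta=\min\{1,\iota/3\}$. The restriction of $\Gamma$ to $|y|\le2\delta$ is proper, because $s$ is one of its coordinates.

**Lemma 4 (Straightening).** *There is a diffeomorphism $\Theta:\mathbb R\times\mathbb R^m\to\tilde M\times\mathbb R^k$ that equals $\Gamma$ for $|y|\le\delta$.*

*Proof.* We first find a diffeomorphism $\Theta_0$ that equals $\Gamma$ for $y=0$. If $n\le2$, identify $\tilde M$ with $\mathbb R^n$ and take $\Theta_0(s,y)=(\tilde f(s)+y',s,y'')$.

If $n\ge3$, then $m\ge3$. Identify $\tilde M\times\mathbb R^k$ with $\mathbb R^m\times\mathbb R$, and write the properly embedded curve $\Gamma(s,0)$ as $(u(s),t(s))$. After a translation, the curve misses the axis $u=0$. Since its image is closed, it satisfies $|u|\ge\epsilon_0(t)$ for some smooth positive function $\epsilon_0$. Multiplying $u$ by $(1+t^2)/\epsilon_0(t)$, we may assume $|u|\ge1+t^2$ on the curve.

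Every projection $(u,t)\mapsto u-ta$, with $a\in\mathbb R^m$, is now proper on the curve. As $m>2$, Sard's theorem shows that for almost every $a$ the direction $(a,1)$ is neither a secant nor a tangent direction. So after a linear change of coordinates, $s\mapsto u(s)$ is itself a proper embedding.

Choose a smooth $h:\mathbb R^m\to\mathbb R$ with $h(u(s))=s-t(s)$. The shear $(v,t)\mapsto(v,t+h(v))$, followed by $(v,t)\mapsto(v-u(t),t)$, takes the curve to $s\mapsto(0,s)$. This gives $\Theta_0$.

Any two tubular neighbourhoods of a submanifold that is closed as a subset agree near it, after an ambient diffeomorphism fixing it and an orthogonal bundle isomorphism [16, Prop. 6.1]. So there is a diffeomorphism $\Theta_1$ that equals $\Gamma$ for $|y|\le\epsilon(s)$, where $0<\epsilon<\delta$ is smooth.

Choose a diffeomorphism $\rho$ of $\mathbb R\times\mathbb R^m$ that preserves $s$, is the identity for $|y|\ge2\delta$, and maps $\{|y|\le\delta\}$ into $\{|y|\le\epsilon(s)\}$. For example, use the flow of a cut-off of $-y\cdot\partial_y$ for time $\log(\delta/\epsilon(s))$. By properness, $\Gamma\rho^{-1}\Gamma^{-1}$ extends by the identity to a diffeomorphism $\Xi$ of $\tilde M\times\mathbb R^k$. Take $\Theta=\Xi\circ\Theta_1\circ\rho$. ∎

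*Proof of Theorem 1(a) and (b).* On $\tilde M\times\mathbb R^k$, with points $(\tilde x,z)$, define
$$(X_0,Z_0)=\Theta_*(\partial_s-y\cdot\partial_y).$$
This is the field of [1] for a straight line, transported by $\Theta$. On the closed tube $|y|\le\delta$ we have $|Z_0|\le\sqrt2$, and $|X_0|<C(z_1)$ for some positive continuous function $C$.

A partition of unity gives a smooth function $\lambda$ with values in $(0,1]$, equal to $1$ on the tube, such that
$$(\tilde X,\tilde Z):=\lambda\,(X_0,Z_0)\quad\text{satisfies}\quad|\tilde Z|<2,\qquad|\tilde X|<C(z_1)\tag{4}$$
everywhere.

Take the stretching $J$ from Theorem 2 in case (a), and from Lemma 2 in case (b). Let $E$ be its image. At $(x,w)=J(\tilde x,z)$, put $X=dq(\tilde X)$. Define $Y$ by
$$\big(v,\ Y(x,w,v)\big)=dJ(\tilde v,\tilde Z),$$
where $\tilde v$ is the lift of $v$ to $\tilde x$. Let $\theta$ be the $s$-coordinate of $(J\circ\Theta)^{-1}$. Then $\chi=J_*(\tilde X,\tilde Z)$.

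The field $\chi$ has no zeros, and $\sigma(s)=J(\Gamma(s,0))$ is an integral curve over $f$. So the first condition of Problem 1 holds.

In the coordinates $(s,y)$, trajectories have the form $(s_0+\tau,\ \exp(-\tau)y_0)$ with $\dot\tau=\lambda\le1$. They exist for all positive time. On the set swept out by a compact set during a bounded $\tau$-interval, $\lambda$ has a positive lower bound. Hence $\tau\to\infty$ uniformly on compact sets. Every compact set therefore enters the tube, where $e=|y'|$ and $\dot e=-e$. So the second condition holds.

During a push, $\tilde x(t)$ is the lift of $\alpha(t)$ and $\dot z=\tilde Z(\tilde x(t),z)$. By (4), $z$ cannot escape in finite time. So the third condition holds. ∎

**Remark 2.** The fibres of $E\to M$ have one component for each element of $G$. They are disconnected unless $M$ is contractible, which is why the construction is consistent with [8]. The virtual state records the homotopy class of the motion, and the robot undoes that class on its way back.

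### C. Necessity

Fix $p_0=(x_0,w_0)\in E$. Let $\Omega$ be the space of continuous loops in $M$ based at $x_0$. Let $\Omega^L$ be the subspace of piecewise smooth loops of length at most $L$, and put $\Omega^\infty=\Omega$.

**Lemma 5 (Memory Bound).** *Suppose a convergent law with $k$ virtual coordinates survives all pushes from $p_0$ of length at most $L$, where $L\le\infty$. Then $H_d(\Omega^L;\mathbb F)\to H_d(\Omega;\mathbb F)$ is zero for every field $\mathbb F$ and every $d>k$.*

*Proof.* Any class in $H_d(\Omega^L)$ has the form $\alpha_*\zeta$, where $A$ is a finite complex, $\zeta\in H_d(A)$, and $\alpha:A\to\Omega^L$ is continuous. Replace the loops $\alpha_a$ by broken geodesics on one sufficiently fine partition. Reparametrize each segment to be stationary near its ends. This changes $\alpha$ by a homotopy in $\Omega$ and does not increase lengths. The loops are now pushes on $[0,1]$, and they depend continuously on $a$ in the $C^1$ topology.

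Their responses depend continuously on $(a,t)$. Lift them to paths $p_a(t)$ in $\hat E$ with a common initial point, again written $p_0$. The endpoints $\omega(a)=p_a(1)$ lie in the fibre of $\hat E$ over $x_0$.

This fibre is a $k$-manifold, so its homology vanishes in degree $d$. Hence it has a compact subset $K_0\supseteq\omega(A)$ with $\omega_*\zeta=0$ in $H_d(K_0)$.

Apply Lemma 1 to the union of $K_0$ and all the lifted responses. Define $\psi:K_0\to\Omega$ by $\psi(p)=\gamma_{p_0}^{-1}\gamma_p$. The loops
$$\gamma_{p_0}^{-1}\cdot\gamma_{p_a(t)}\cdot\alpha_a|_{[t,1]},\qquad0\le t\le1,$$
show that $\alpha$ and $\psi\circ\omega$ are homotopic as maps $A\to\Omega$. Thus $\alpha_*\zeta=\psi_*\omega_*\zeta=0$ in $H_d(\Omega)$. ∎

We use Serre's theorem in the following form [17, Ch. IV, Prop. 11]. *Let $Q$ be simply connected. Suppose $H_j(Q;\mathbb F)\neq0$ for some $j\ge2$, and $H_i(Q;\mathbb F)=0$ for $i>j$. Then for every $k\ge0$, the loop space of $Q$ has nonzero $\mathbb F$-homology in some degree $d$ with $k<d<k+j$.*

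*Proof of Theorem 1(c).* Suppose $\tilde M$ is not contractible. By the Hurewicz and Whitehead theorems and [12, Cor. 3A.7], it has nonzero reduced homology over some field. The top nonzero degree lies between $2$ and $n$. The loop space of $\tilde M$ is a component of $\Omega$, so Serre's theorem gives $H_d(\Omega;\mathbb F)\ne0$ for some $d>k$. This contradicts Lemma 5 with $L=\infty$. Hence $M$ is aspherical, and $G$ is torsion-free.

Now let $k=1$. Consider pushes from $p_0$ that are loops and are stationary near their ends. For $g\in G$, let $R_g\subseteq\mathbb R$ be the set of final values of $w$ produced by such loops in the class $g$. Any two of these loops are joined by a $C^1$-continuous family of such loops, with continuously varying duration. So $R_g$ is a nonempty interval.

Appending a fixed loop of class $h$ defines a map from $\bigcup_gR_g$ to itself that sends $R_g$ into $R_{gh}$. This map is strictly increasing, because distinct solutions of the scalar equation (2) cannot meet.

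Let $\sim$ be the equivalence relation on $G$ generated by $R_g\cap R_{g'}\ne\emptyset$. It is invariant under right multiplication. Its classes are therefore the cosets $Hg$ of a subgroup $H$. The unions $R_{Hg}=\bigcup_{h\in H}R_{hg}$ are pairwise disjoint intervals. Their positions on the line give a total order on the cosets, and this order is invariant under right multiplication.

Let $h\in H$. Follow the response to a loop of class $h$. Move within $\{x_0\}\times R_H\subseteq E$ to the endpoint of the response to a null-homotopic loop. Then return along that response. The result is a loop in $E$ that projects to $h$. By Lemma 1, $H$ is cyclic. It is also torsion-free, so it has a positive cone $H_+$.

Put $P=H_+\cup\{g:\ Hg>H\}$. Right invariance shows that $Hg>H$ if and only if $Hg^{-1}<H$. It also shows that $Hg\ge H$ and $Hg'\ge H$ imply $Hgg'\ge Hg'\ge H$, with $Hgg'=H$ only if $g,g'\in H$. So $P$ is a positive cone of $G$. ∎

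**Remark 3.** Part (c) allows singular points and velocity measurements. Its asphericity conclusion also covers locally Lipschitz time-varying laws, since time can be counted as one more coordinate. It does not cover controllers with jumps, or convergence that is merely pointwise.

### D. Control Design for Nonholonomic Robots

Consider a robot
$$\dot x=\sum_{i=1}^{l}u_i\,V_i(x),\tag{5}$$
where the smooth vector fields $V_i$ and their iterated Lie brackets span every tangent space. The unicycle is an example. Pushes remain arbitrary curves in $M$.

**Theorem 3 (Goal Points for Nonholonomic Robots).** *Let $f\equiv x_*$. Problem 1 has a solution of the form $X=\sum_iu_i(x,w)V_i(x)$, with smooth $u_i$, if and only if $M$ is aspherical. Two virtual coordinates then suffice.*

*Proof.* Necessity is Theorem 1(c). For sufficiency, lift (5) to $\tilde M$ and add the integrator $\dot z_2=u_0$. This is a bracket-generating driftless system on $\tilde M\times\mathbb R\cong\mathbb R^{n+1}$.

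By Coron's theorem [18], such a system has a smooth time-periodic feedback that vanishes at a prescribed point and makes it globally asymptotically stable. Take the point to be $(\tilde x_*,0)$. By periodicity, convergence is uniform on compact sets of initial states and times.

Replace time by a coordinate $z_1$ with $\dot z_1=1$. We obtain a field $(X_0,Z_0)$ without zeros on $\tilde M\times\mathbb R^2$. Multiply it by a smooth $\lambda\in(0,1]$ that satisfies $\lambda|Z_0|<2$ and equals $1$ on the line $\{(\tilde x_*,s,0)\}$. Transport the result by the stretching of Theorem 2, with phase $z_1$. The arguments of Section IV-B for the time change and for pushes apply unchanged. ∎

## V. Examples

In each example, $f$ is any path satisfying Assumption 1.

**1) Teams in the plane need one coordinate.** Let $U\subseteq\mathbb R^2$ be connected and open. Let $M$ be the space of $N$ distinct labelled points in $U$. Forgetting the points one at a time gives a tower of fibre bundles [13]. The fibres are connected noncompact surfaces, which are aspherical and have free fundamental groups. So $M$ is aspherical, and $G$ is an iterated extension of free groups. Theorem 1(b) applies for every $N$ and every arrangement of obstacles. The controller is centralized.

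**2) Three-dimensional rooms need one coordinate or admit no solution.** Let $M$ be the interior of a compact connected smooth domain $W\subset\mathbb R^3$. If $\pi_2(M)\ne0$, there is no solution.

Suppose $\pi_2(M)=0$. Then $\tilde M$ is a simply connected noncompact $3$-manifold with $H_2=H_3=0$, so it is contractible. Every smooth sphere in $M$ bounds a ball in $\mathbb R^3$. This ball lies in $M$, since otherwise the sphere would be essential. Hence $W$ is irreducible. Either $W$ is a ball, or it has a boundary component of positive genus and therefore positive first Betti number. Compact orientable irreducible $3$-manifolds with positive first Betti number have left-orderable fundamental groups [19, Thm. 1.1]. So one coordinate suffices.

**3) Floating obstacles and attitude control admit no solution.** The following spaces have a nonzero higher homotopy group:

- a sphere world [6] in $\mathbb R^n$, $n\ge3$, with at least one ball obstacle;
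- the configuration space of two or more point robots in $\mathbb R^3$;
- $S^2$, $SO(3)$ and $SE(3)$.

Problem 1 has no solution on any of them, for any $k$.

**4) Two coordinates can be necessary.** The Weeks manifold is closed and hyperbolic, and hence aspherical. Its fundamental group is not left-orderable [20]. It needs exactly two coordinates.

## VI. Discussion: How Much Memory Does a Push Cost?

On spaces such as $SO(3)$, one can still ask for recovery from pushes of bounded length. Let $f\equiv x_*$. Let $k(L)$ be the least $k$ for which some convergent law survives all pushes of length at most $L$ from some state over $x_*$.

**Theorem 4 (Linear Growth).** *Let $M$ be a closed manifold with finite fundamental group. There are constants $C_0,C_1>0$ such that, for all $L>0$,*
$$L/C_0-n\ \le\ k(L)\ \le\ C_1(L+1).$$

*Proof. Lower bound.* The cover $\tilde M$ is closed and simply connected, so $n\ge2$ and $H_n(\tilde M;\mathbb Q)\ne0$. By Serre's theorem, its loop space has a nonzero rational homology class in a degree $d$ with $k<d<k+n$.

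Gromov proved that, on a closed simply connected Riemannian manifold, every homology class of the loop space in degree $d\ge1$ is represented by loops of length at most $C_0d$ ([21]; see [22, Ch. 5]). Lemma 5 therefore forces $L<C_0(k+n)$.

*Upper bound.* We use a virtual elastic band, in the spirit of [23]. Fix $\delta>0$ smaller than the injectivity radius, and let $N=\lceil2L/\delta\rceil$. Take virtual beads $y_1,\dots,y_N\in M$, and put $y_0=x_*$ and $y_{N+1}=x$. Let $\ell_i=\operatorname{dist}(y_i,y_{i+1})$.

On the set $B$ where all $\ell_i<\delta$, define
$$\Psi=-\sum_{i=0}^N\log(1-\ell_i^2/\delta^2),\qquad \tau_i=\frac{2\ell_i}{\delta^2-\ell_i^2}.$$
The function $\Psi$ is smooth and has compact sublevel sets. Let the robot and the beads follow $-\nabla\Psi$.

Write $a_i$ and $b_i$ for the unit vectors at $y_i$ pointing to $y_{i+1}$ and $y_{i-1}$. Set such a vector to zero if its link has length zero. Then
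$$\dot y_i=\tau_ia_i+\tau_{i-1}b_i\quad(1\le i\le N),\qquad X=\tau_Nb_{N+1}.$$
At a critical point $\tau_N=0$, and then successively all $\tau_i=0$. So the only critical point is the state with every point at $x_*$. It is asymptotically stable with basin $B$, and convergence is uniform on compact sets.

Now apply a push of length at most $L$ from this state. For almost every time at which $\ell_i=0$, we have $\dot\ell_i=0$. The first variation formula therefore gives, almost everywhere,
$$\frac{d}{dt}\sum_i\ell_i=-\sum_{i=1}^N\langle\tau_ia_i+\tau_{i-1}b_i,\ a_i+b_i\rangle-\langle\dot x,b_{N+1}\rangle\le|\dot x|.$$
Indeed, when both links are nonzero, the $i$-th inner product equals $(\tau_i+\tau_{i-1})(1+\langle a_i,b_i\rangle)\ge0$. It is also nonnegative when a link is zero.

So the total length stays at most $L$, and some link has length at most $\delta/2$. Thus $\tau_{\min}:=\min_i\tau_i\le4/(3\delta)$. Since $|\dot y_i|\ge|\tau_i-\tau_{i-1}|$, the Cauchy–Schwarz inequality yields
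$$\dot\Psi\le-\frac{(\tau_N-\tau_{\min})^2}{N}+\tau_N|\dot x|\le\frac{4}{3\delta}|\dot x|+\frac N4|\dot x|^2.$$
Hence $\Psi$ stays bounded during the push, and the state remains in $B$.

To obtain Euclidean coordinates, embed $M^N$ in $\mathbb R^{2nN+1}$. Identify a tubular neighbourhood with the normal bundle, and lift the bead velocities by a linear connection. Parallel transport exists along every curve, so the lifted law is convergent and survives the same pushes. Thus $k(L)\le2nN+1$. ∎

## VII. Conclusion and Future Work

In the sense of Problem 1, virtual coordinates give singularity-free global guidance exactly on aspherical configuration spaces. Two coordinates suffice there, and one suffices exactly when the fundamental group is left-orderable. With a single initialization, the proposal of [1] thus succeeds in every connected planar environment, even for teams of point robots. It fails in three-dimensional sphere worlds.

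The constructions assume a known environment, and we have given no bound on their computational cost. Sensor-based and decentralized versions remain open. So does the growth of $k(L)$ on general non-aspherical manifolds with infinite fundamental group.

## Appendix: Robustness of the Virtual Coordinates

The laws of Section IV use the measured velocity, and their sheets can be very thin. Two more coordinates remove both drawbacks. We use the additive disturbance model of [1].

**Proposition 1.** *Let $M$ be aspherical, let $\nu\in\{1,2\}$ be the least $k$ in Theorem 1, and let $D\ge0$. There is a smooth field $\chi$ without zeros on all of $M\times\mathbb R^{\nu+2}$ that is convergent on an open set $E$ with $\mathrm{pr}(E)=M$. Every solution of*
$$\dot p=\chi(p)+d(t),\qquad|d(t)|\le D,$$
*that starts in $E$ stays in $E$. Such a solution can cease to exist only if $x$ leaves every compact subset of $M$.*

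*Proof.* Let $c:\tilde M\to\mathbb R^\nu$ be the centre map from Section IV-A, and let $h:\tilde M\to[0,\infty)$ be smooth and proper. Then $F_0=(c,h)$ is proper and injective on each fibre of $q$.

Pairs of distinct points in a common fibre form a closed subset of $\tilde M\times\tilde M$. So there is a positive nonincreasing function $\eta$ such that, for any such pair with $|F_0|\le R$ at both points, the values of $F_0$ are at least $\eta(R)$ apart.

Choose a smooth nondecreasing function $A$ with $A(R^2)\ge10/\eta(R)$, and put $F=A(|F_0|^2)F_0$. Monotonicity of $A$ gives
$$\big\langle A(|u|^2)u-A(|v|^2)v,\ u-v\big\rangle\ge\tfrac12\big(A(|u|^2)+A(|v|^2)\big)|u-v|^2.$$
Hence the values of the proper map $F$ on any one fibre are at least $5$ apart. The map
$$(\tilde x,z,\xi)\mapsto\big(q(\tilde x),\ z,\ F(\tilde x)+\xi\big),\qquad z\in\mathbb R,\quad|\xi|\le2,$$
is therefore a proper embedding in $M\times\mathbb R\times\mathbb R^{\nu+1}$. Let $E$ be the image of $\{|\xi|<1\}$.

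Take the field $(\tilde X,\tilde Z)$ of (4) with $k=1$; its construction needs only asphericity. Choose a smooth gain $\kappa(\tilde x,z)>D+\|dF\|(|\tilde X|+D)$. Choose a smooth cut-off $b(\xi)\in[0,1]$ that equals $1$ for $|\xi|\le1$ and is supported in $|\xi|<2$. Define
$$\chi=b\,\big(dq(\tilde X),\ \tilde Z,\ -\kappa\xi\big)+(1-b)\,(0,1,0)$$
on the image of the embedding, and $\chi=(0,1,0)$ elsewhere.

This field is smooth. It is nonzero where $b=0$ or $b=1$, and its last component is nonzero where $0<b<1$. At $|\xi|=1$,
$$\frac{d}{dt}|\xi|\le-\kappa+D+\|dF\|(|\tilde X|+D)<0,$$
so $E$ is forward invariant under every admissible disturbance. When $d=0$, the pair $(\tilde x,z)$ follows (4), which proves convergence on $E$.

Finally, by (4), $z$ and $|\dot x|$ are bounded on bounded time intervals. If $x$ stays in a compact subset of $M$ on such an interval, then $x$ and its lift $\tilde x$ have limits at its end. Since $|\xi|<1$, the whole state stays in a compact set, and the solution continues. ∎
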